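# The penalized Bierens maximum statistic tunes itself when many instruments are irrelevant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Bierens test of Chen, Lee, Seo and Song subtracts an $\ell_1$ penalty of level $\lambda$ from a studentized moment before maximizing. With $p$ irrelevant instruments of variance $\sigma^2$, lasso reasoning calls for the level $\bar\lambda=\sigma\sqrt{2\log p}$. We ask what a smaller penalty does. We work in the Gaussian limit experiment of the test and let $p\to\infty$. The irrelevant instruments are i.i.d. and symmetric, and exponential tilting does not increase their variance. A fixed $\lambda>0$ does not remove them, and the statistic grows like $\sqrt p$. Nevertheless, for every $\lambda$ between a positive constant and $\bar\lambda$, the centered null statistic multiplied by $\bar\lambda/\lambda$ is asymptotically folded normal. All these penalties give the same sharp detection boundary, and the same limiting power off that boundary. The reason is that the retained noise attenuates the signal by a factor asymptotic to $\lambda/\bar\lambda$. The conclusion fails at $\lambda=0$.

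**Keywords**: conditional moment restrictions, irrelevant instruments, penalization, superconcentration, detection boundary.

## 1 Introduction

Consider a scalar parameter identified by

$$\mathbb E[g(X,\theta)\mid W]=0\ \text{ a.s.}\quad\text{if and only if}\quad\theta=\theta_0. \tag{1}$$

Chen, Lee, Seo and Song (2025, CLSS hereafter) test a hypothesized value of $\theta_0$ by maximizing a studentized, exponentially weighted moment minus $\lambda$ times the $\ell_1$ norm of the weighting coefficients. The penalty is meant to protect power against irrelevant instruments by setting their coefficients to zero.

To exclude $p$ irrelevant instruments of variance $\sigma^2$, the penalty has to match their largest score, which is about $\bar\lambda=\sigma\sqrt{2\log p}$. The calibrated penalties in CLSS are much smaller. In their application with 21 instruments, the preferred value is $\lambda=0.2$, and 12 instruments are retained. In this paper, we ask what the test does when the penalty is too small to exclude the noise.

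We answer the question in the limit experiment that CLSS use to define the optimal penalty. Thus the sample size goes to infinity first, and then $p\to\infty$. The irrelevant instruments are independent noise satisfying Assumption 1 below, and $\lambda$ lies between a positive constant and $\bar\lambda$.

For fixed $\lambda$, selection fails badly: maximizing over the noise retains a positive fraction of all $p$ instruments. The retained noise multiplies any signal by an attenuation factor. Our main theorem shows that this factor is $(1+o_p(1))\lambda/\bar\lambda$. An attenuated signal facing the penalty $\lambda$ behaves like the original signal facing the penalty $\bar\lambda$, so the statistic supplies the universal threshold by itself, with the exact constant.

We deduce the null limit law and the limiting power. With one linear instrument hidden among identically distributed irrelevant ones, every fixed $\lambda>0$ attains the minimax boundary $\sqrt{2\log p}$. In contrast, $\lambda=0$ has trivial power against signals of size $o(\sqrt{p\log p})$.

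**Closely related literature.** The unpenalized statistic is due to Bierens (1990). CLSS keep the number of instruments fixed, as do Lin and Song (2026) in their extension to quantile restrictions. Tan and Zhu (2019) show that the integrated conditional moment test breaks down in growing dimension and repair it by dimension reduction. The threshold $\bar\lambda$ goes back to Donoho and Johnstone (1994), and the same order underlies the sup-score test of Belloni, Chen, Chernozhukov and Hansen (2012). Those arguments need the threshold to dominate the noise. We are not aware of a limit law or a power result for the penalized Bierens statistic below that level as $p$ grows.

Below the threshold, the statistic is the ground state energy of a disordered system. Related models include Gaussian landscapes with quadratic confinement (Fyodorov and Sommers, 2007), spherical spin glasses (Chen and Sen, 2017), and Gaussian quadratic forms under norm constraints (Chen and Sen, 2020). Variational formulas for such models give the leading order of the maximum. We need to resolve a maximum of order $\sqrt p$ on the scale $1/\sqrt{\log p}$.

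Our proof borrows several ideas. We use the rotation argument of Maurey and Pisier (Pisier, 1986), cavity comparisons in the spirit of Aizenman, Sims and Starr (2003), and the links between hypercontractivity, chaos and superconcentration in Chatterjee (2014). Lemma 6(i) is prompted by the use of Hellinger affinities in Barak et al. (2008). Li and Muirhead (2026) combine a sharp variance bound with a projection argument for strongly correlated fields in fixed dimension, as we do at the end of the proof of Theorem 1(ii).

Section 2 describes the statistic and the assumptions. Section 3 gives the attenuation factor and the null distribution. Section 4 treats local power and the choice of $\lambda$. Section 5 concludes, and Section 6 contains the proofs.

## 2 Test Statistic

Write $W=(V,N)$, where $V\in\mathbb R^d$ may be relevant and $N\in\mathbb R^p$ is noise. Let $U=g(X,\theta_0)$ and $G=\partial g(X,\theta_0)/\partial\theta$.

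**Assumption 1.**

(i) The law of $(X,V)$ does not depend on $p$, $V$ is bounded, $0<\mathbb EU^2<\infty$, and $\mathbb E|G|<\infty$.

(ii) $N_1,\dots,N_p$ are i.i.d. and independent of $(X,V)$. Their law is fixed, symmetric about zero, and has variance $\sigma^2>0$.

(iii) $\psi(u)=\log\mathbb Ee^{uN_1}$ is finite and $\psi''(u)\le\sigma^2$ for all $u$.

(iv) The search space is $\Gamma=[-a,a]^{d+p}$ for a fixed $a>0$.

Condition (iii) holds for uniform noise, which CLSS use in their power illustration. It also holds for symmetric binary and normal noise.

Let $\beta$ and $\gamma$ be the coefficients on $V$ and $N$. The statistic of CLSS is

$$\sup_{(\beta,\gamma)\in\Gamma}\left[\frac{|\sum_t g(X_t,\theta)e^{V_t'\beta+N_t'\gamma}|}{\{\sum_t g(X_t,\theta)^2e^{2V_t'\beta+2N_t'\gamma}\}^{1/2}}-\lambda\|\beta\|_1-\lambda\|\gamma\|_1\right].$$

For fixed $p$ and under their regularity conditions, its limit along $\theta=\theta_0+B/\sqrt n$ is

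$$T_p(\lambda,B)=\sup_{(\beta,\gamma)\in\Gamma}\Big[\,|\mathcal Q(\beta,\gamma)+B\kappa(\beta)K(\gamma,0)|-\lambda\|\beta\|_1-\lambda\|\gamma\|_1\Big]. \tag{2}$$

Here $\mathcal Q$ is the centered Gaussian process whose covariances are the inner products of the variables $Ue^{V'\beta+N'\gamma}$ normalized in $L^2$. Furthermore,

$$\kappa(\beta)=\frac{\mathbb E[Ge^{V'\beta}]}{\sqrt{\mathbb E[U^2e^{2V'\beta}]}},\qquad K=e^{-D},\qquad D(\gamma,\gamma')=\sum_j\Big[\tfrac12\psi(2\gamma_j)+\tfrac12\psi(2\gamma_j')-\psi(\gamma_j+\gamma_j')\Big].$$

We call $K(\gamma,0)\le1$ the attenuation factor.

Fix $\alpha\in(0,1)$ and let $c_\alpha(\lambda)$ be the $(1-\alpha)$-quantile of $T_p(\lambda,0)$. The local power is $\mathcal R_p(\lambda,B)=\Pr\{T_p(\lambda,B)>c_\alpha(\lambda)\}$. These are the quantities estimated by the multiplier bootstrap of CLSS. All our results concern (2), and all limits are taken as $p\to\infty$.

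**Assumption 2.** The penalty $\lambda=\lambda_p$ is nonrandom and satisfies $\underline\lambda\le\lambda\le\bar\lambda:=\sigma\sqrt{2\log p}$ for all large $p$, where $\underline\lambda>0$ is a constant.

## 3 Attenuation and the Null Distribution

We begin with the maximization over the noise alone. Let $Z(\gamma)=\mathcal Q(0,\gamma)$, which has covariance $K$. Define

$$M=\max_{\gamma\in[-a,a]^p}\,[Z(\gamma)-\lambda\|\gamma\|_1],$$

and let $\hat\gamma$ be the maximizer. We write $|\cdot|$ for the Euclidean norm, and "w.p.a.1" for "with probability approaching one".

**Theorem 1.** *Under Assumptions 1 and 2:*

(i) *$(\bar\lambda/\lambda)K(\hat\gamma,0)\to1$ and $\sigma^2|\hat\gamma|^2-2\log(\bar\lambda/\lambda)\to0$ in probability.*

(ii) *There are constants $\nu_p$, depending on $\lambda$, such that $(\bar\lambda/\lambda)(M-\nu_p)=Z(0)+o_p(1)$.*

(iii) *If $\lambda$ is bounded, then $\nu_p\asymp\sqrt p$, and for some $c>0$ the vector $\hat\gamma$ has at least $cp$ nonzero entries w.p.a.1.*

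For fixed $\lambda$, part (i) reads

$$\sigma^2|\hat\gamma|^2=\log\log p+\log(2\sigma^2/\lambda^2)+o_p(1).$$

A heuristic explains the constant. Giving small coefficients to the best $pe^{-i}$ of the instruments gains $\sigma\sqrt{2i}$ per unit of $\ell_1$ norm, multiplied by the attenuation that the more numerous, smaller coefficients have already caused. The cost per unit is $\lambda$. Noise is therefore added at each scale $i$ until the attenuation factor falls to $\lambda/(\sigma\sqrt{2i})$, and the last scale is $i=\log p$. The main difficulty is to show that interactions among the instruments offer no further gain.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$\frac{\bar\lambda}{\lambda}\{T_p(\lambda,0)-\nu_p\}=|Z(0)|+o_p(1).$$

*Hence $c_\alpha(\lambda)=\nu_p+(\lambda/\bar\lambda)\{z_{1-\alpha/2}+o(1)\}$, where $z_{1-\alpha/2}$ is the standard normal quantile.*

The variable $Z(0)$ is the limit of the $t$-statistic for the unconditional moment $\mathbb EU=0$. It determines the decision under the null, even when the noise is maximized far from the origin.

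## 4 Local Power and Calibration of $\lambda$

### 4.1 Local Power

Define $L=\sup_{\beta\in[-a,a]^d\setminus\{0\}}|\kappa(\beta)-\kappa(0)|/\|\beta\|_1$, which is finite. The deviation $B$ may depend on $p$.

**Theorem 3.** *Under Assumptions 1 and 2:*

(i) *If $B\kappa(0)\to\mu_0\in\mathbb R$ and $\limsup|B|L/\bar\lambda<1$, then*

$$\frac{\bar\lambda}{\lambda}\{T_p(\lambda,B)-\nu_p\}=|Z(0)+\mu_0|+o_p(1),$$

*and $\mathcal R_p(\lambda,B)\to\Pr\{|Z(0)+\mu_0|>z_{1-\alpha/2}\}$.*

(ii) *If $|B\kappa(0)|\to\infty$ or $\liminf|B|L/\bar\lambda>1$, then $\mathcal R_p(\lambda,B)\to1$.*

Neither the conditions nor the limiting power involve $\lambda$. When $\kappa(0)=0$ and $L>0$, power passes from $\alpha$ to one at $|B|=\bar\lambda/L$.

For example, let $d=1$, let $V$ have the law of $N_1$, and suppose that $\mathbb E[U^2\mid V]=1$ and $\mathbb E[G\mid V]=V/\sigma$. Then $\kappa(\beta)=\psi'(\beta)K(\beta,0)/\sigma$. Thus $\kappa(0)=0$, $L=\sigma$, and the boundary is $\sqrt{2\log p}$.

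If the position of $V$ among the instruments is unknown, the alternative is a Gaussian shift of size $B$ in one of $p+1$ orthonormal directions. In that problem, no level-$\alpha$ test has limiting worst-case power above $\alpha$ when $|B|\le(1-\epsilon)\sqrt{2\log p}$ (see Ingster and Suslina, 2003). In this example, therefore, every fixed positive penalty attains the sharp minimax boundary.

### 4.2 Calibration of $\lambda$

The penalty cannot be dropped altogether.

**Theorem 4.** *Under Assumption 1, $\mathcal R_p(0,B)\to\alpha$ whenever $|B|=o(\sqrt{p\log p})$.*

CLSS choose $\lambda$ from a grid by maximizing simulated local power. In both cases of Theorem 3, the tests indexed by a fixed finite grid of positive penalties reach the same decision w.p.a.1. Every rule for choosing from such a grid, data-dependent or not, then has the same limiting size and power. What matters in this limit is that zero is excluded.

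## 5 Conclusions

With many independent irrelevant instruments, the $\ell_1$ penalty protects the Bierens test in its limit experiment without having to select the right instruments. The noise that it admits raises the effective penalty to $\sigma\sqrt{2\log p}$.

Three restrictions should be kept in mind. First, we give no rate at which $p$ may grow with the sample size. Second, the approximation operates on a logarithmic scale, so it does not imply that calibration is useless for moderate $p$. Third, we do not cover dependent instruments or the demeaned statistic that CLSS use with pre-estimated parameters.

## 6 Proofs

### 6.1 Notation and Standard Facts

Rescaling all instruments, $\lambda$ and $a$, we may assume $\sigma=1$. Constants $c,C>0$ depend only on $a$, $\underline\lambda$ and the laws in Assumption 1. Throughout, $p$ is large.

**The kernel.** For scalars, $D(x,x')=\frac12\psi''(u)(x-x')^2$ for some $u$ between $2x$ and $2x'$. Also, $D(x,x')$ increases when the interval between $x$ and $x'$ is enlarged, and $\psi''(u)=1+O(u^2)$ by symmetry. Writing $[y]_\tau$ for $y$ with its entries clipped to $[-\tau,\tau]$, we obtain

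$$c|y-y'|^2\le D(y,y')\le\tfrac12|y-y'|^2,\qquad 2D(y,y')\ge(1-C\tau^2)\,\big|[y]_\tau-[y']_\tau\big|^2. \tag{3}$$

The angle $\vartheta(y,y')=\arccos K(y,y')\le\pi/2$ is a metric. Since $-\log\cos\vartheta\ge\vartheta^2/2+\vartheta^4/12$,

$$\vartheta^2+\vartheta^4/6\le|y-y'|^2. \tag{4}$$

**Fields.** From now on, $n\le p$ denotes a number of noise coordinates. A *field* $\xi$ is an isonormal Gaussian process on $L^2(N_1,\dots,N_n)$. Let $\phi_y$ be $e^{N'y}$ normalized in $L^2$, so that $Z(y)=\xi(\phi_y)$. Two jointly Gaussian fields have correlation $t$ if $\mathbb E\xi(e)\xi'(f)=t\langle e,f\rangle$. The shift $\xi+e$ is $f\mapsto\xi(f)+\langle e,f\rangle$.

Freezing the coordinates in a set $A$ at a value $x$ gives a field $\xi_x$ in the other coordinates. The fields $\xi_x$ and $\xi_{x'}$ have correlation $K(x,x')$.

For a nonempty compact $Y\subset[-a,a]^n$, let

$$F_Y(\xi)=\max_{y\in Y}[\xi(\phi_y)-\lambda\|y\|_1].$$

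This function is convex. Its maximizer $y$ is a.s. unique (Kim and Pollard, 1990, Lemma 2.6), and its Malliavin gradient is the unit vector $\nabla F_Y=\phi_y$. For any $F$, define

$$F^\delta(\xi)=\mathbb E[F(\xi\cos\delta+\xi'\sin\delta)\mid\xi],$$

where $\xi'$ is an independent field.

**Levels.** Let $\tau_l=e^{l/2}/\sqrt p$ and $k_l=\tau_l^{-2}=pe^{-l}$. An entry $y_j$ is at *level* $l$ if $\tau_{l-1}<|y_j|\le\tau_l$. The top level is $I=\lceil\log(a^2p)\rceil$, and $k_l\ge c$ for $l\le I$. Let

$$S_y(l)=\sum_jy_j^2\,1\{|y_j|\le\tau_l\}\le e^l.$$

The *mass* of level $l$ is $S_y(l)-S_y(l-1)$. When a level $i\le I$ is under study, we set

$$\delta=i^{-3},\qquad h=\lceil\log^2i\rceil.$$

Thus $e^{ch}$ dominates every power of $i$. "Large $i$" means that $i$ exceeds a constant independent of $p$.

**Standard facts.** Call $X$ $s$-subgaussian if $\mathbb Ee^{uX}\le e^{u^2s^2/2}$ for all $u$. We use the following results; see Janson (1997), Adler and Taylor (2007), Massart (2007) and Vershynin (2018).

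(F1) If $|\nabla F|\le s$, then $F-\mathbb EF$ is $s$-subgaussian. Moreover, $\operatorname{var}F\le\mathbb E|\nabla F|^2$ and $\operatorname{cov}(F,\xi(e))=\mathbb E\langle\nabla F,e\rangle$.

(F2) (Dudley) Suppose that a process has subgaussian increments for a metric with covering numbers $\mathcal N$. Its expected largest increment over distances at most $\eta$ is at most $C\int_0^\eta\sqrt{\log2\mathcal N(s)}\,ds$. On a Euclidean set of diameter $\delta$ in $\mathbb R^m$, its oscillation exceeds $C\delta(\sqrt m+u)$ with probability at most $2e^{-u^2}$.

(F3) (Sudakov–Fernique) Of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. In particular, $J$ centered Gaussian variables at mutual $L^2$ distance at least $s$ have expected maximum at least $cs\sqrt{\log J}$.

(F4) (Hypercontractivity) If $\xi,\xi'$ have correlation $t$ and $q,q'\ge1$ satisfy $(q-1)(q'-1)\ge t^2$, then $\mathbb Ef(\xi)f'(\xi')\le\|f\|_{L^q}\|f'\|_{L^{q'}}$.

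(F5) (Varshamov–Gilbert) There are $\lceil e^{k/8}\rceil$ sign vectors of length $k$ at mutual Hamming distance at least $k/4$. For $k\le p/4$, there are at least $\exp\{ck\log(p/k)\}$ subsets of $\{1,\dots,p\}$ of size $k$ whose symmetric differences have size at least $k/2$.

We also use an elementary count. For $\eta\le1$ and $1\le s\le p$,

$$\#\{y\in(\eta p^{-1/2}\mathbb Z)^s:\|y\|_1\le C\sqrt p\}\le\{C'p/(\eta s)\}^s. \tag{5}$$

### 6.2 Deleting Coefficients

**Lemma 1.** *Let $|\nabla F|\le1$, and let $\xi,\xi'$ have correlation $\cos\vartheta$ with $0\le\vartheta\le\pi/2$. Then $F(\xi')-F(\xi)$ is $\vartheta$-subgaussian and $F-F^\delta$ is $\delta$-subgaussian. If $\Pr\{|\nabla F^\delta|>v\}\le\varepsilon$, then for $u\ge1$,*

$$\Pr\{F(\xi')-F(\xi)>u(v\vartheta+3\delta)\}\le3e^{-u^2/2}+2\varepsilon/\delta.$$

*Proof.* Join $\xi$ to $\xi'$ by the rotation $\xi(t)=\xi\cos t+\xi^\perp\sin t$, $0\le t\le\vartheta$. The derivative $\dot\xi(t)$ is a field independent of $\xi(t)$. Hence $dF(\xi(t))/dt$ is conditionally centered normal with variance $|\nabla F(\xi(t))|^2$. Jensen's inequality in $t$ gives the first claim, and conditional Jensen gives the second.

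For the last claim, replace $F$ by $F^\delta$ at both endpoints, and split the integral of $dF^\delta(\xi(t))/dt$ according to whether $|\nabla F^\delta|\le v$. The first part is $v\vartheta$-subgaussian. The second has $L^1$ norm at most $2\varepsilon$, so it exceeds $\delta$ with probability at most $2\varepsilon/\delta$. ∎

We say that a function $F$ with $|\nabla F|\le1$ has *slope $v$ at level $i$* if

$$\Pr\{|\nabla F^\delta|>v\}\le\exp(-i^4k_i).$$

Every such function has slope one.

A *piece of level $i$* is a vector $x\in[-a,a]^m$ with $|x|^2\ge i^{-3}$ whose entries are all at level $i$ and agree in absolute value up to a factor $e^{1/\sqrt i}$. A piece satisfies $m\ge i^{-3}k_i$ and $\|x\|_1\ge(1-C/i)\sqrt m\,|x|$. By the pigeonhole principle, if level $i$ of a vector has mass $\rho>i^{-2}$, it contains a piece with $|x|^2\ge\rho/\sqrt i$.

**Lemma 2.** *Let $i$ be large, and let $|A|=m$ with $i^{-3}k_i\le m\le2i^2k_i$. Let $F$ be a function of a field in the coordinates outside $A$, with slope $v$ at level $i$. Outside an event of probability $\binom pm^{-1}i^{-2}e^{-2m}$, all $x\in[-a,a]^A$ with $\|x\|_\infty\le\tau_i$ satisfy*

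$$F(\xi_x)-F(\xi_0)\le\sqrt{2m(i+h)}\,\{v\,\vartheta(x,0)+C\delta\}. \tag{6}$$

*Outside the same event, every piece $x$ of level $i$ with $F(\xi_x)-\lambda\|x\|_1\ge F(\xi_0)-\delta\sqrt m$ satisfies*

$$\lambda|x|\le(1+Ch/i)\sqrt{2i}\;v\,\vartheta(x,0). \tag{7}$$

*Proof.* We may assume $v\le1$. Cover the range of $x$ by $(Ci^4)^m$ cells of diameter $\delta$. With $u^2=2m(i+h)$, apply Lemma 1 to one point of each cell and (F2) within the cell. Since $i^4k_i\ge mi^2/2$, the total failure probability is at most $(Ci^4)^me^{-m(i+h)}$. As $\binom pm\le(i^3e^{i+1})^m$, this proves (6).

For a piece, divide by $\sqrt m$ and use $\|x\|_1\ge(1-C/i)\sqrt m|x|$ and $\sqrt i\,\delta\le|x|/i$. This gives (7). ∎

Union bounds over $i$, $m$ and $A$ are justified by

$$\sum_{i\le I}\ \sum_{m\ge i^{-3}k_i}i^{-2}e^{-m}\to0, \tag{8}$$

which follows from dominated convergence.

**Lemma 3.** *There is a constant $i_0$ such that, w.p.a.1, every $\gamma$ with $Z(\gamma)-\lambda\|\gamma\|_1\ge M-I$ satisfies*

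$$\text{level } i \text{ contains at most } i^2k_i \text{ entries, for each } i>i_0. \tag{9}$$

*The same holds uniformly over dimensions $n\in[p/2,p]$. It also holds for the $\gamma$-component of every point that comes within $I$ of the supremum $T_p(\lambda,0)$.*

*Proof.* Suppose that $x=\gamma_A$ consists of $m=\lceil i^2k_i\rceil$ entries at level $i$. Let $F$ be the maximum over all remaining variables. For $T_p(\lambda,0)$, these include $\beta$ and a sign; the proof of (6) with $v=1$ uses only $|\nabla F|\le1$. By (6) and (8), w.p.a.1 every such $x$ satisfies

$$c\,i\sqrt m\le\lambda\|x\|_1\le F(\xi_x)-F(\xi_0)+I\le C\sqrt{mi}+I.$$

This is impossible for large $i$, because $i\sqrt m\ge i^2\sqrt{k_i}\ge cI^2$. ∎

A vector satisfying (9) has at most $Cl^2k_l$ entries above $\tau_l$ for $l\ge i_0$. Summing over levels shows that it belongs to $\mathcal A=\{\gamma\in[-a,a]^p:\|\gamma\|_1\le C\sqrt p\}$. By (5), (F1) and (F2), w.p.a.1,

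$$\sup_{\mathcal A}|Z|\le C\sqrt p,\qquad\sup_{\substack{\gamma,\gamma'\in\mathcal A\\|\gamma-\gamma'|\le e^{-i}}}|Z(\gamma)-Z(\gamma')|\le Ce^{-i}\sqrt{ip}\quad\text{for all }1\le i\le I. \tag{10}$$

### 6.3 Inserting Coefficients

Let $p/2\le n\le p$, and call the first $\lfloor3pe^{-3h}\rfloor$ of the $n$ coordinates *reserved*. Let $Y_i$ be the set of $y\in[-a,a]^n$ whose reserved entries are at most $\tau_{i-2h}$ in absolute value. A vector satisfying (9) has at most $Ci^2e^{2h}k_i$ larger entries. After a uniformly random permutation, it therefore lies in $Y_i$ with probability at least

$$\exp(-Ci^2e^{-h}k_i). \tag{11}$$

**Lemma 4.** *For large $i$, $F_{Y_i}$ has slope $v_i=(1+5h/i)\lambda/\sqrt{2i}$ at level $i$.*

*Proof.* Write $F=F_{Y_i}$, and let $M_n$ be the maximum over $[-a,a]^n$. Exchangeability, Lemma 3 and (11) give $\Pr\{M_n=F\}\ge e^{-k_i}/2$. Since $|\nabla(M_n-F)|\le2$, (F1) yields

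$$\mathbb EM_n\le\mathbb EF+C\sqrt{k_i}. \tag{12}$$

We show that, if the lemma failed, inserting coefficients on the reserved coordinates would violate (12).

*Step 1: the inserted vectors.* Let

$$k=\lceil e^hk_i\rceil,\qquad k'=\lceil e^{h/2}k_i\rceil,\qquad q=\lfloor e^{i-4h}\rfloor.$$

Among the reserved coordinates, take $k$ disjoint groups of size $q$ and one further group of size $k'$. Let $\mathcal Z$ consist of the vectors $z$ built as follows.

- On the last group, $z=\sqrt{h/k'}\,w$, where $w$ is one of the $J=\lceil e^{k'/8}\rceil$ sign vectors in (F5).
- In group $r\le k$, one coordinate $j_r$ equals $b$, where $b>0$ solves $e^{-kD(b,0)}=\cos\delta$.
- All other coordinates are zero.

Then $b\sqrt k=\delta\{1+O(\delta^2)\}$ and $\log|\mathcal Z|\le2ki$.

For $y\in Y_i$, let $\gamma(z,y)$ equal $z+2y$ on the support of $z$ and $y$ elsewhere. For large $i$, the modified entries are small, so $\gamma(z,y)\in[-a,a]^n$. Since $\sqrt k\,\tau_{i-2h}\le Ce^{-h/2}$,

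$$\|\gamma(z,y)\|_1\le\|y\|_1+\delta\sqrt k\,(1+C\delta^2). \tag{13}$$

*Step 2: comparison.* Take independent fields $\xi_w$ and $\xi_{w,r,j}$, and put

$$\zeta_z=\xi_w\cos\delta+k^{-1/2}\sin\delta\sum_{r=1}^k\xi_{w,r,j_r}.$$

Let $t(z,z')$ be the correlation of $\zeta_z$ and $\zeta_{z'}$. We claim that

$$K(\gamma(z,y),\gamma(z',y'))\le t(z,z')K(y,y')+Ce^{-ch}\,1\{z\ne z'\}. \tag{14}$$

For $z=z'$, this follows from (3) coordinate by coordinate, because of the factor two in $z+2y$.

For $z\ne z'$, the vectors $y,y'$ have norm $O(e^{-h/2})$ on the union of the two supports. The left side of (14) is therefore $K(z,z')K(y,y')+O(e^{-h/2})$. If $w\ne w'$, then $K(z,z')\le e^{-ch}$ and $t(z,z')=0$. If $w=w'$ and a fraction $f$ of the indices $j_r$ differ, then

$$K(z,z')=(\cos^2\delta)^f\le1-f\sin^2\delta=t(z,z').$$

This proves (14).

Add to $Z(\gamma(z,y))$ independent centered normal variables of variance $Ce^{-ch}$, one for each $z$. By (14), the resulting process has increment variances at least those of $\zeta_z(\phi_y)$. The added variables raise the expected maximum by at most $Ce^{-ch/2}\sqrt{ki}$. Hence (F3) and (13) give

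$$\mathbb EM_n\ge\mathbb E\max_zF(\zeta_z)-\lambda\delta\sqrt k\,(1+C\delta^2). \tag{15}$$

*Step 3: a good choice of $z$.* Suppose that $\Pr\{|\nabla F^\delta|>v_i\}>\exp(-i^4k_i)$. Since $J\exp(-i^4k_i)\ge i$, with probability at least $1-e^{-i}$ some $w$ has $|\nabla F^\delta(\xi_w)|>v_i$. Choose the first such $w$, or a fixed $w$ if there is none. By (F1), $\mathbb EF^\delta(\xi_w)\ge\mathbb EF-\sqrt{2\log J}$.

Let $e$ be a unit vector in the direction of $\nabla F^\delta(\xi_w)$, and choose each $j_r$ to maximize $\xi_{w,r,j}(e)$. Let $\mu_q$ be the expected maximum of $q$ independent standard normals. The usual expansion of $\mu_q$ gives $\mu_q\ge\sqrt{2i}\,(1-3h/i)$.

The choice of $j_r$ does not affect the law of the components orthogonal to $e$, and a maximum of standard normals has variance at most one. We can thus write

$$k^{-1/2}\sum_r\xi_{w,r,j_r}=\xi'+\chi e,$$

where $\xi'$ is a field independent of $\xi_w$ and $\mathbb E|\chi-\sqrt k\mu_q|\le2$. By convexity of $F^\delta$,

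$$\begin{aligned}\mathbb EF(\zeta_z)&\ge\mathbb EF^\delta\big(\xi_w+\sqrt k\mu_q\tan\delta\cdot e\big)-2\delta\\&\ge\mathbb EF-C\sqrt{k'}+\delta\sqrt k\,\mu_qv_i(1-e^{-i}).\end{aligned}$$

Together with (15), this gives $\mathbb EM_n-\mathbb EF\ge\lambda\delta\sqrt k\,h/i$ for large $i$. This contradicts (12). ∎

**Lemma 5.** *There is a constant $i_1$ such that, w.p.a.1, every level $i>i_1$ of $\hat\gamma$ has mass at most $i^{-1/3}$.*

*Proof.* For $|A|=m$, let $E$ be the event that $\hat\gamma$ satisfies (9) and that $x=\hat\gamma_A$ is a piece of level $i$ with $|x|^2\ge i^{-5/6}$. This event is invariant under permutations of $A^c$. By (11),

$$\Pr(E)\le e^m\Pr(E,\ \hat\gamma_{A^c}\in Y_i).$$

On the latter event, $F_{Y_i}(\xi_x)-\lambda\|x\|_1=M\ge F_{Y_i}(\xi_0)$. If (7) holds with $v=v_i$, then $|x|\le(1+Ch/i)\vartheta(x,0)$. By (4), this forces $|x|^2\le Ch/i<i^{-5/6}$, a contradiction. Lemmas 2 and 4 thus give $\Pr(E)\le\binom pm^{-1}i^{-2}e^{-m}$. The claim follows from (8). ∎

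### 6.4 Instability of the Maximizer

We next show that a small perturbation of the field leaves almost no overlap between the maximizers. This bounds the slope by the attenuation factor.

**Lemma 6.** *Let $\xi,\xi'$ have correlation $t\in[0,1]$. Let $u=u(\xi)$ and $u'=u'(\xi')$ be random vectors in $\mathbb R^n$, with $n\le p$. Let $\zeta\in(0,1)$ and $l\ge1$.*

(i) *Suppose that $u,u'\in[0,\tau]^n$ are each exchangeable and have at most $e^{-l}n$ nonzero entries. With probability at least $1-e^{-\zeta^2/\tau^2}$,*

$$|u-u'|^2\ge\big(1-e^{-l(1-t)/2}-\zeta\big)(|u|^2+|u'|^2)-2\zeta.$$

(ii) *Suppose that $u,u'\in[-\tau_l,\tau_l]^n$ and that the law of $u'$ is invariant under coordinate sign changes. Then*

$$\Pr\{\langle u,u'\rangle>\zeta+e^{-l/2}\}\le\exp(Ct^2lp-\zeta^2e^{-2l}p/4).$$

*Proof.* (i) Put $\varrho=e^{-l(1-t)/2}$, $s=\zeta/\tau^2$ and $\Psi(u)=\varrho\sum_j(e^{su_j^2}-1)$. For a multi-index $z$ with $\|z\|_0$ nonzero entries, let $f_z=u^ze^{-\Psi(u)/2}$, and define $f_z'$ likewise.

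Exchangeability gives $\Pr\{f_z\ne0\}\le e^{-l\|z\|_0}$. By Hölder's inequality, $\|f_z\|_{L^{1+t}}\le\varrho^{\|z\|_0/2}\|f_z\|_{L^2}$. Then (F4) gives

$$\mathbb Ef_zf_z'\le\tfrac12\varrho^{\|z\|_0}(\mathbb Ef_z^2+\mathbb Ef_z'^2).$$

Multiply by $\prod_js^{z_j}/z_j!$ and sum over $z$. Since $\prod_j\{1+\varrho(e^{su_j^2}-1)\}\le e^{\Psi(u)}$, we obtain

$$\mathbb E\exp\{s\langle u,u'\rangle-\Psi(u)/2-\Psi(u')/2\}\le1.$$

Now use $\Psi(u)\le\varrho s(1+\zeta)|u|^2$ and Markov's inequality.

(ii) Partition the cube into $J\le e^{Clp}$ cells of diameter at most $e^{-l}$. Replacing $u$ by the center $x$ of its cell changes $\langle u,u'\rangle$ by at most $e^{-l/2}$. Hoeffding's inequality for random signs gives

$$\Pr\{\langle x,u'\rangle>\zeta\}\le\exp(-\zeta^2e^{-2l}p/2).$$

Apply (F4) to each cell with exponents $1+t^2$ and $2$. Sum over cells, using $\sum_{\text{cells}}\Pr\{u\in\text{cell}\}^{1/(1+t^2)}\le J^{t^2}$. ∎

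**Lemma 7.** *Fix $\epsilon\in(0,1)$. Let $i$ be large, depending on $\epsilon$, and let $i_*=\lfloor\sqrt i\rfloor$, $r\le2\log i$ and $p/2\le n\le p$. Let $Y$ be the set of $y\in[-a,a]^n\cap(e^{-i}p^{-1/2}\mathbb Z)^n$ such that each level $l>i_1$ has mass at most $2l^{-1/3}$, $S_y(i)\ge r$, and*

$$\text{(a)}\qquad S_y(i)-S_y(i_*)\ge\tfrac1{20}\log i.$$

*If $Y$ is nonempty, then $F_Y$ has slope $e^{-r/2+\epsilon/4}$ at level $i$. The same is true if (a) is replaced by*

$$\text{(b)}\qquad S_y(i_*)\le\epsilon/100.$$

*Proof.* We may assume $r>\epsilon/2$, since slope one always holds. Put $\eta=\epsilon/100$ and $l_0=\lceil\sqrt{\log i}\,\rceil$. In this proof, $o(1)$ refers to $i\to\infty$, uniformly in $p$. Summing over levels shows that every $y\in Y$ has $\|y\|_1\le C\sqrt p$ and, for $l\ge l_0$,

$$\#\{j:|y_j|>\tau_l\}\le k_l/4,\qquad\tau_l\sum_{|y_j|>\tau_l}|y_j|\le Cl^{-1/3}=o(1). \tag{16}$$

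Let $\xi^1,\xi^2$ be conditionally independent copies of $\xi\cos\delta+\xi'\sin\delta$ given $\xi$. Let $y,y'$ be their maximizers over $Y$. Then $|\nabla F_Y^\delta(\xi)|^2\le\mathbb E[K(y,y')\mid\xi]$. By Markov's inequality and $e^{-r}\ge i^{-2}$, it suffices to prove

$$\Pr\{D(y,y')<r-\epsilon/4\}\le\exp(-2i^4k_i). \tag{17}$$

Define $\bar S=S_y+S_{y'}$ and

$$A_l=\{j:\max(|y_j|,|y_j'|)>\tau_l\},\qquad\Delta(l)=\delta^2+\sum_{j\in A_l}(y_j-y_j')^2.$$

*Step 1: freezing the large entries.* For $l_0\le l\le i$, the triple $(A_l,y_{A_l},y'_{A_l})$ takes at most $\exp(Cik_l)$ values, by (5) and (16). Fix one value $(A,x,x')$. Maximize the two criteria over $Y$ with the coordinates in $A$ frozen at $x$ and $x'$, respectively.

On $A^c$, each constrained maximizer has a law invariant under permutations and sign changes. The two maximizers are functions of $\xi^1_x$ and $\xi^2_{x'}$, whose correlation is

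$$\cos^2\delta\;K(x,x')\le\exp\{-c(\delta^2+|x-x'|^2)\}.$$

They coincide with $y,y'$ when the triple takes the fixed value. We may therefore apply Lemma 6 to the coordinates outside $A_l$, with $t\le e^{-c\Delta(l)}$, at the cost of a factor $\exp(Cik_l)$ in the failure probability.

*Step 2: two overlap bounds.* For $l_0\le l'<l\le i-h$, let

$$u_j=(\min(|y_j|,\tau_l)-\tau_{l'})_+,\qquad j\notin A_{l+h},$$

and define $u'$ likewise. By (16), at most a fraction $e^{-l'}$ of these entries is nonzero. Using (16) again, together with $|A_{l+h}|\tau_l^2\le e^{-h}$,

$$|u|^2+|u'|^2\ge\bar S(l)-\bar S(l')-o(1). \tag{18}$$

Lemma 6(i) with $\zeta=i^{-8}$ gives

$$\Delta(l')\ge|u-u'|^2\ge\big(1-e^{-cl'\min\{\Delta(l+h),1\}}-i^{-8}\big)(|u|^2+|u'|^2)-2i^{-8}. \tag{19}$$

For each pair $(l',l)$, this fails with probability at most $\exp(Cik_{l+h}-i^{-16}k_l)\le\exp(-3i^4k_i)$.

Next let $w=[y]_{\tau_{l_0}}$ and $w'=[y']_{\tau_{l_0}}$. Apply Lemma 6(ii) outside $A_{i_*}$, with $l=l_0$ and $\zeta=\eta$, to the triples for which $\Delta(i_*)\ge\frac1{20}\log i$. These triples have $t\le i^{-c}$, and $|A_{i_*}|\tau_{l_0}^2=o(1)$. Hence

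$$\Delta(i_*)\ge\tfrac1{20}\log i\quad\Longrightarrow\quad|w-w'|^2\ge\bar S(l_0)-3\eta. \tag{20}$$

This implication fails with probability at most $\exp(Cik_{i_*}-e^{-3l_0}p)\le\exp(-3i^4k_i)$.

The failure probabilities sum to at most $\exp(-2i^4k_i)$. From now on we assume (19) for all pairs, and (20). The remaining argument is deterministic.

*Step 3: amplification.* Under either (a) or (b), $\bar S(i)-\bar S(i_*)\ge98\eta$. Any $h+1$ consecutive levels above $i_*/2$ have total mass $o(1)$. Set $n_0=i$. For $s=1,\dots,13$, let $n_s$ be the largest integer such that

$$\bar S(n_{s-1}-h)-\bar S(n_s)\ge2\eta.$$

Each step uses mass at most $3\eta$. Thus $l_1=n_{13}-h$ exceeds $i_*$, and $\bar S(i)-\bar S(l_1)\le40\eta$.

Apply (18) and (19) with $l'=n_s$ and $l=n_{s-1}-h$. Since $\Delta\ge i^{-6}$, the terms $i^{-8}$ are negligible, and

$$\Delta(n_s)\ge c\eta\min\{\sqrt i\,\Delta(n_{s-1}),1\}.$$

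Thirteen iterations give $\Delta(n_{13})\ge c\eta$.

Now take $l=l_1$ and $l'\in\{l_0,i_*\}$. Then (18) and (19) yield

$$|u-u'|^2\ge\{1-o(1/\log i)\}\{\bar S(i)-\bar S(l')-41\eta\}. \tag{21}$$

*Step 4: conclusion.* Under (b), use (21) with $l'=i_*$, where $\bar S(i_*)\le2\eta$. Under (a), that same choice verifies the premise of (20). We then add (20) to (21) with $l'=l_0$. This is legitimate because, coordinate by coordinate,

$$\big|[y_j]_{\tau_{l_1}}-[y_j']_{\tau_{l_1}}\big|\ge|w_j-w_j'|+|u_j-u_j'|,$$

where $u,u'$ are extended by zero. In both cases,

$$\big|[y]_{\tau_{l_1}}-[y']_{\tau_{l_1}}\big|^2\ge\{1-o(1/\log i)\}(2r-44\eta).$$

Since $\tau_{l_1}^2\le Ce^{-h}$ and $r\le2\log i$, (3) gives $D(y,y')\ge r-\epsilon/4$. This proves (17). ∎

### 6.5 Proofs of the Theorems

**Proof of Theorem 1.** Write $S=S_{\hat\gamma}$ and $S^*(i)=\log(2i/\lambda^2)$. Fix $\epsilon\in(0,1)$. Take a constant $i_2$ large enough for Lemma 7 and for $\sum_{i>i_2}i^{-2}\le\epsilon$. Call a level $i>i_2$ *active* if its mass in $\hat\gamma$ exceeds $i^{-2}$.

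*Step 1: active levels.* We claim that, w.p.a.1, no active level $i$ satisfies both $S(i)\ge S^*(i)+2\epsilon$ and one of

$$\text{(a}'\text{)}\quad S(i)-S(i_*)\ge\tfrac1{10}\log i,\qquad\qquad\text{(b}'\text{)}\quad S(i_*+1)\le\epsilon/100.$$

Suppose otherwise, and take a piece $x=\hat\gamma_A$ of level $i$. By (9), its size $m$ is in the range of Lemma 2. Round $\hat\gamma_{A^c}$ toward zero to the grid of Lemma 7, obtaining $y$.

An entry of $y$ at a level $l>i_1$ comes from level $l$ or $l+1$. Also, $S_y(i)\ge S(i)-i^{-1/3}-Ce^{-i}$ and $S_y(i_*)\le S(i_*+1)$. By Lemma 5, $y$ therefore belongs to one of the two sets $Y$ of Lemma 7, with $r=S^*(i)+\epsilon$.

By (10), the rounding costs at most $Ce^{-i}\sqrt{ip}\le\delta\sqrt m$. Hence

$$F_Y(\xi_x)-\lambda\|x\|_1\ge M-\delta\sqrt m\ge F_Y(\xi_0)-\delta\sqrt m.$$

Lemma 7 gives the slope $e^{-\epsilon/4}\lambda/\sqrt{2i}$. Then (7) and (4) imply $|x|\le(1+Ch/i)e^{-\epsilon/4}|x|$, which is false for large $i$. By (8), the exceptional events have total probability $o(1)$. This proves the claim.

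*Step 2: the norm of the maximizer.* We show that, w.p.a.1,

$$|\hat\gamma|^2=S(I)\le S^*(I)+3\epsilon. \tag{22}$$

First let $\lambda^2\le I^{0.6}$. We prove by induction that, with $C_1=e^{i_2}+1$,

$$S(i)\le\max\{S^*(i)+3\epsilon,\ 0.3\log i+C_1\}. \tag{23}$$

If no level up to $i$ is active, then $S(i)\le C_1$. Otherwise, let $j$ be the last active level up to $i$, so that $S(i)\le S(j)+\epsilon$. By Step 1, either $S(j)<S^*(j)+2\epsilon$ or

$$\begin{aligned}S(j)&<S(\lfloor\sqrt j\rfloor)+0.1\log j\\&\le\max\{S^*(j)+3\epsilon-0.4\log j,\ 0.25\log j+C_1\}.\end{aligned}$$

Both alternatives give (23). Since $S^*(I)\ge0.4\log I$, (22) follows.

Next let $\lambda^2>I^{0.6}$. For $i\le\sqrt I+1$, (7) cannot hold with $v=1$. By Lemma 2 and (8), w.p.a.1 every large level $i\le\sqrt I+1$ has mass at most $i^{-2}$. Moreover, (10) gives

$$\lambda\|\hat\gamma\|_1\le Z(\hat\gamma)-Z(0)\le C\sqrt p.$$

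Thus $S(l)\le\tau_l\|\hat\gamma\|_1=o_p(1)$ for each fixed $l$. It follows that $S(\lfloor\sqrt I\rfloor+1)=o_p(1)$, so (b′) holds at all levels w.p.a.1.

Step 1, applied to the last active level if there is one, gives $S(I)\le\max\{S^*(I)+2\epsilon,\epsilon/100\}+\epsilon$. Assumption 2 implies $S^*(I)\ge-o(1)$, and (22) follows again.

Since $\epsilon$ is arbitrary and $S^*(I)=2\log(\bar\lambda/\lambda)+o(1)$, (3) and (22) give

$$K(\hat\gamma,0)\ge e^{-|\hat\gamma|^2/2}\ge\{1-o_p(1)\}\lambda/\bar\lambda. \tag{24}$$

*Step 3: projection on $Z(0)$.* From now on, take $i=I$, $n=p$, $F=F_{Y_I}$ and $\nu_p=\mathbb EF$. Let $\hat y$ be the maximizer over $Y_I$. Since $k_I\le C$, (11) shows that $\hat y=\hat\gamma$ and $F=M$ w.p.a.1. By (F1) and Lemmas 1 and 4,

$$\sqrt{\operatorname{var}F}\le\sqrt{\mathbb E|\nabla F^\delta|^2}+\delta\le\{1+o(1)\}\lambda/\bar\lambda.$$

Let $H=(\bar\lambda/\lambda)K(\hat y,0)\ge0$. By (F1),

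$$\mathbb EH=(\bar\lambda/\lambda)\operatorname{cov}(F,Z(0))\le1+o(1).$$

By (24), $H\ge1-o_p(1)$. Hence $H\to1$ in $L^1$, and (24) yields both statements in (i). Part (ii) follows from

$$\mathbb E\big[(\bar\lambda/\lambda)(F-\nu_p)-Z(0)\big]^2\le2-2\mathbb EH+o(1)\to0. \tag{25}$$

*Step 4: bounded $\lambda$.* Let $k=\lfloor\rho p\rfloor$, and consider the vectors $k^{-1/2}1_A$ for the subsets $A$ in (F5). By (F3),

$$\mathbb EM\ge\sqrt k\,\{c\sqrt{\log(1/\rho)}-\lambda\}.$$

For a small constant $\rho$, this is at least a positive multiple of $\sqrt p$. With (F1), (10) and (ii), we obtain $M\asymp\nu_p\asymp\sqrt p$ w.p.a.1.

By (5), (F1) and (F2), the supremum of $Z$ over the vectors in $\mathcal A$ with at most $\rho'p$ nonzero entries is at most $C\sqrt{\rho'p\log(C/\rho')}$ w.p.a.1. For small $\rho'$, this is less than $M$, which proves (iii). ∎

**Proof of Theorems 2 and 3.** Theorem 2 is the case $B=0$ of the expansion in Theorem 3(i). We prove that expansion first.

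Keep $F$ and $\delta=I^{-3}$ from Step 3 above, and let $v=v_I=\{1+o(1)\}\lambda/\bar\lambda$. Put $\mu(\beta)=B\kappa(\beta)$. Let $\xi_\beta$ be the field with $\xi_\beta(\phi_\gamma)=\mathcal Q(\beta,\gamma)$. Because $V$ is bounded, $\xi_\beta$ and $\xi_{\beta'}$ have correlation $\cos\vartheta>0$ with $\vartheta\le C|\beta-\beta'|$.

Under the conditions of (i), $\mu(0)$ is bounded, and $\mu$ has supremum norm and Lipschitz constant $O(\bar\lambda)$. A maximizer in (2) therefore comes within $O(\bar\lambda)\le I$ of the null supremum. The criterion is exchangeable in the coordinates of $\gamma$, so Lemma 3 and (11) give, w.p.a.1,

$$T_p(\lambda,B)=\max_\pm\sup_\beta\big[F\big(\pm\{\xi_\beta+\mu(\beta)\phi_0\}\big)-\lambda\|\beta\|_1\big]. \tag{26}$$

We treat the plus sign, as the other is symmetric. For $|\mu|\le C\bar\lambda$, the Cameron–Martin formula and the Cauchy–Schwarz inequality give

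$$\Pr\{\xi+\mu\phi_0\in E\}\le p^{C'}\Pr\{\xi\in E\}^{1/2}.$$

By Lemmas 1 and 4, the events $\{|\nabla F^\delta|>v\}$ and $\{|F-F^\delta|>\delta I\}$ thus have probability at most $e^{-cI^2}$ under every such shift.

Integrate $\nabla F^\delta$ along the segment from $\mu(0)$ to $\mu(\beta)$, and bound the exceptional part by Markov's inequality. For each $\beta$, with probability $1-o(1/p)$,

$$F(\xi_\beta+\mu(\beta)\phi_0)-F(\xi_\beta+\mu(0)\phi_0)\le v|B|L\|\beta\|_1+3\delta I.$$

Next apply Lemma 1 to $F(\cdot+\mu(0)\phi_0)$ with $u=\log I$. With probability at least $1-4e^{-u^2/2}$,

$$F(\xi_\beta+\mu(0)\phi_0)-F(\xi_0+\mu(0)\phi_0)\le Cuv\|\beta\|_1+3u\delta.$$

Both bounds hold w.p.a.1 on a $\delta$-net of $[-a,a]^d$, which has $O(I^{3d})$ points. By (F2) and the Lipschitz property of $\mu$, they extend to all $\beta$ with an additional error $O(\delta I)$.

By assumption, $v|B|L+Cuv\le\lambda$ for large $p$. Also, $\delta I=o(\lambda/\bar\lambda)$. Thus $\beta=0$ attains the supremum in (26) up to $o_p(\lambda/\bar\lambda)$. Since $\mu(0)$ is bounded, contiguity and (25) give

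$$(\bar\lambda/\lambda)\big[F\big(\pm\{\xi_0+\mu(0)\phi_0\}\big)-\nu_p\big]=\pm\{Z(0)+\mu_0\}+o_p(1).$$

This proves the expansion. The statements about $c_\alpha(\lambda)$ and $\mathcal R_p$ follow.

Under the conditions of (ii), there are a fixed $\beta$ and an $\epsilon>0$ such that $|\mu(\beta)|\to\infty$ and $|\mu(\beta)|\ge(1+\epsilon)\bar\lambda\|\beta\|_1$ eventually. If $\kappa(0)\ne0$, take $\beta=0$. Otherwise, use the definition of $L$.

Evaluate (2) at this $\beta$ and at the noise maximizer of the field $\operatorname{sign}(\mu(\beta))\,\xi_\beta$. By Theorem 1,

$$(\bar\lambda/\lambda)\{T_p(\lambda,B)-\nu_p\}\ge O_p(1)+|\mu(\beta)|\{1+o_p(1)\}-\bar\lambda\|\beta\|_1.$$

The right side diverges in probability, and Theorem 2 completes the proof. ∎

**Proof of Theorem 4.** By comparing volumes, $[-a,a]^p$ contains $\exp(cp\log p)$ points at mutual distance at least one. Hence (F1)–(F3) show that $T_p(0,0)\asymp\sqrt{p\log p}$, both in mean and w.p.a.1. On $\{|\gamma|\le\log p\}$, the supremum of $|\mathcal Q|$ is $O_p(\sqrt{p\log\log p})$ by (F2).

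Both $T_p(0,0)$ and $T_p(0,B)$ are therefore attained on $\{|\gamma|>\log p\}$ w.p.a.1. There, (3) bounds the drift by $C|B|e^{-c\log^2p}\le1/p$. So $|T_p(0,B)-T_p(0,0)|\le1/p$ w.p.a.1.

For the supremum $T$ of the absolute value of a centered Gaussian process with unit variances, Chernozhukov, Chetverikov and Kato (2014) prove that $\sup_x\Pr\{|T-x|\le\epsilon\}\le4\epsilon(\mathbb ET+1)$. Taking $\epsilon=1/p$ gives the result. ∎
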